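\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Load}{\mathsf{Load}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Differentially Private Self-Attention and Arbitrary Models\\ on an Evolving Context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model reads a private context that keeps changing, and it answers prompts chosen in reaction to its earlier answers. Differential privacy (DP) in this situation is understood mainly for sums over records. Deep self-attention is not such a sum. We show that no structure is needed. Let the context have $n$ slots whose contents are inserted, edited and erased adaptively, with the lifetime of each slot in a finite set $\Sigma$. For an arbitrary model, we give an $(\epsilon,\delta)$-DP mechanism that answers $T$ adaptive prompts. Each answer matches, to Kolmogorov distance $\alpha$, the model's response on a fresh random subsample of the current context, taken at rate
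\[
p=\Theta\Big(\frac{\epsilon\alpha^2}{\log(T/\alpha)\sqrt{\log(n|\Sigma|/(\alpha\delta))\log(1/\delta)}}\Big).
\]
Earlier general methods need a rate that is polynomially small in $n$ or $T$. Our rate does not depend on the architecture or on the lengths of prompts and responses. It is optimal up to logarithmic factors even for nonadaptive counting queries on a fixed dataset. As an application, we obtain private self-attention of any depth, with error governed by the largest attention weight. The mechanism is information-theoretic. No mechanism of this generality runs in polynomial time if one-way functions exist.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large generative models increasingly work from a long-lived private context, such as a retrieval corpus or the memory of an agent. Documents enter this context, get revised and get deleted. Meanwhile users send prompts, and each response reveals something about the documents.

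Ke, Liang, Shi, Song and Zhang~\cite{KLS24} proposed to control this leakage with differential privacy (DP)~\cite{DMNS06}. Their data structure handles one cross-attention layer over fixed keys and values. They leave self-attention open and identify dynamic updates as the obstacle.

There is also a second obstacle. One attention layer is a ratio of two sums over tokens, and sums can be stored in a noisy tree. From the second layer on, each key depends on the other tokens. A new token can act as a private query against the old ones, and whether a token matters depends on the rest of the private data. This leads to our question.

\begin{center}
{\it How accurately can a deep model answer adaptive prompts\\ about a changing context under differential privacy?}
\end{center}

\begin{definition}[Evolving context and model]\label{def:context}
There are $n$ slots and $T$ rounds. In each round a slot holds an element of a finite alphabet $\Gamma$, where $\bot\in\Gamma$ means empty. The \emph{lifetime} of a slot is the sequence of its $T$ contents. It belongs to a public set $\Sigma\subseteq\Gamma^T$ that contains $\bot^T$. Let $\Sigma_t$ be the set of length-$t$ prefixes of lifetimes. The \emph{context} in round $t$ is an element $X^t\in\Sigma_t^n$.

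A \emph{model} $\M$ is any public randomized map that takes a context and a prompt from a finite set $\mathcal Q$, and returns a response in a finite totally ordered set $\mathcal Y$.
\end{definition}

A slot is the unit of privacy: a token, a document, or all data of one person. If it holds $b$ bits and is written, edited or erased at most $w$ times, then $\log|\Sigma|=O(w(b+\log T))$. Responses can be numbers, or entire texts in lexicographic order. The sizes of $\mathcal Q$ and $\mathcal Y$ never enter our bounds.

A private mechanism cannot reproduce a response that hinges on one slot. The usual benchmark for a black box is therefore its behavior on a random part of the data~\cite{NRS07,FS17}. Let $\Sub_p(X)$ keep each slot independently with probability $p$ and empty the others. We want $p$ to be as large as possible.

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]\label{thm:informal}
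For every model there is an $(\epsilon,\delta)$-DP mechanism with the following guarantee, even when contexts and prompts are chosen adaptively. With probability $1-\beta$, in every round $t$ it returns a list of responses whose empirical distribution is within Kolmogorov distance $\alpha$ of the law of $\M(\Sub_p(X^t),q_t)$, where
\[
p=\Theta\Big(\frac{\epsilon\alpha^2}{\log(T/(\alpha\beta))\sqrt{\log(n|\Sigma|/(\alpha\delta))\log(1/\delta)}}\Big).
\]
\end{theorem}

For example, suppose a response follows from a few facts, each stated in about $1/p$ documents. The mechanism then recovers that response exactly. The required number of documents grows only polylogarithmically with the size of the corpus and the length of the interaction.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\hline
Method & Model & Context & Prompts & Rate $p$\\\hline
Sample-and-aggregate \cite{NRS07,FS17} & any & evolving & adaptive & $T^{-1/2}$\\
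Multiplicative weights on shards \cite{FS17} & any & fixed & adaptive & $n^{-1/3}$\\
Relative-error release \cite{PREM25} & counts & fixed & known in advance & $1$\\
Theorem~\ref{thm:main} & any & evolving & adaptive & $1$\\\hline
\end{tabular}
\caption{Achievable rates for constant $\epsilon$ and $\alpha$, omitting polylogarithmic factors, including powers of $\log|\Sigma|$. The third row is our reading of a relative-error guarantee as a subsampling rate.}
\end{table}

We make three contributions.
\begin{itemize}
\item We make any model private under continual observation at a polylogarithmic cost in the subsampling rate (Theorem~\ref{thm:main}). A known lower bound for fixed counting queries nearly matches this rate (Theorem~\ref{thm:lower}). Nonlinearity, adaptivity and changing data thus add essentially nothing to the worst-case price.
\item We answer the statistical side of the question in~\cite{KLS24}. Theorem~\ref{thm:attention} gives private self-attention with any depth and any mask, under insertions, edits and deletions.
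\item We give a way to account for privacy slot by slot when queries are nonlinear. The cost to a slot is charged to a single supermartingale of posterior odds (Lemma~\ref{lem:load}). The total charge does not grow with the number of measurements.
\end{itemize}
Our mechanism comes from a minimax argument and is not efficient. Section~\ref{sec:discussion} explains why this is unavoidable in general.

\section{Related Works}\label{sec:related}

\paragraph{Privacy for Attention and Retrieval.}
The structure of~\cite{KLS24} combines private distance queries~\cite{BLM24} with a polynomial approximation of the exponential. For one static layer with small entries it is fast, and its additive error decays like $1/n$. Our bound for that case decays like $n^{-1/2}$, so we do not replace it there. For applied work on private retrieval and its accounting over many prompts, see~\cite{TFWA26,Zha26}.

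\paragraph{Privacy for Black Boxes.}
Sample-and-aggregate~\cite{NRS07} runs a black box on disjoint shards and combines the results privately. With composition, $T$ queries need about $\sqrt T$ shards. Bassily, Thakkar and Thakurta~\cite{BTT18} pay only for queries on which the shards disagree, but an adversary can supply many of those.

The closest earlier result is due to Feldman and Steinke~\cite{FS17}, who also use quantiles to define accuracy. They run private multiplicative weights with whole shards as records. This answers exponentially many adaptive estimators on shards of size $k$ from roughly $k^{3/2}$ fixed records. Our result corresponds to a number of records that is nearly linear in $k$, and the records may change. For a single evaluation, stronger benchmarks than subsampling are achievable~\cite{LRSS25,AAS26}.

\paragraph{Many Linear Queries and Continual Observation.}
Private multiplicative weights~\cite{HR10} answers exponentially many linear queries at the optimal rate~\cite{BUV14,LT25}. Ghazi et al.~\cite{PREM25} obtain relative error with a polylogarithmic additive term for a workload known in advance. The pure-DP rate was recently settled in~\cite{Fit26,Zou26}; the latter also smooths its input with rare noise, as we do. Continual observation began with tree-based counters~\cite{DNPR10,CSS11}. Jain et al.~\cite{JRSS23} formalized adaptive inputs and proved polynomial lower bounds on additive error. Relative error in the continual model is studied in~\cite{LWY26}.

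\paragraph{Origins of Our Tools.}
Paying only for positive outcomes comes from the sparse vector technique and its refinements~\cite{KMS21,CL23}. Per-record accounting appears in~\cite{KMS21,FZ21}. Revealing information until a posterior concentrates is the idea of localization schemes~\cite{Eld13,CE22}. The functional that we maximize is a bounded dual form of a strong data processing inequality~\cite{AG76}, and its optimality condition resembles the information bottleneck equations~\cite{TPB99}. To our knowledge, the use of this condition to bound the privacy loss of each record is new.

\section{Preliminary}\label{sec:prelim}

\noindent{\bf Notations.}
We write $[n]=\{1,\dots,n\}$, and $\mu(h)$ for the mean of a function $h$ under a distribution $\mu$. For $s\in\Sigma_t^n$ and $x\in\Sigma$, the context $s^{i\leftarrow x}$ is $s$ with slot $i$ replaced by the length-$t$ prefix of $x$. An \emph{answer} is a list in $\mathcal Y^m$, where $m=\lceil 2/\alpha\rceil$.

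\medskip\noindent{\bf Differential Privacy Definitions.}
We use the adaptive continual model of~\cite{JRSS23} and protect the whole lifetime of a slot. Prompts are public, as in~\cite{KLS24}.

\begin{definition}[Adversary]
An adversary $\omega$ maps each sequence of answers $a_1,\dots,a_{t-1}$ to a prompt $q_t$ and a context $X^t$ that extends $X^{t-1}$. The mechanism receives $(X^t,q_t)$ and returns $a_t$. We denote the finite set of all adversaries by $\A$.
\end{definition}

\begin{definition}[$(\epsilon,\delta)$-DP]
Two adversaries are \emph{neighbors} if, on every answer sequence, they give the same prompts and their final contexts differ in at most one slot. This slot may depend on the sequence. A mechanism is $(\epsilon,\delta)$-DP if, for all neighbors $\omega,\omega'$ and all sets $E$ of answer sequences,
\[
\Pr\nolimits_\omega[E]\le e^\epsilon\Pr\nolimits_{\omega'}[E]+\delta .
\]
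\end{definition}
Randomized adversaries are covered by fixing their coins.

\begin{definition}[Accuracy]
An answer $(y_1,\dots,y_m)$ in round $t$ is \emph{$(\alpha,p)$-accurate} if, for all $y\in\mathcal Y$,
\[
\Big|\frac{|\{j:y_j\le y\}|}{m}-\Pr[\M(\Sub_p(X^t),q_t)\le y]\Big|\le\alpha .
\]
The probability is over a fresh subsample and fresh coins of $\M$.
\end{definition}

\section{Main Results: Arbitrary Models and Self-Attention}\label{sec:results}

Throughout, $\epsilon\in(0,1]$ and $\delta,\alpha,\beta\in(0,1/2)$. We set
\begin{equation}\label{eq:param}
\gamma=\frac{\alpha}{4n},\qquad
C=\frac{8}{\alpha^2}\ln\frac{8emT}{\beta},\qquad
\kappa=9\ln\frac{8n|\Sigma|^2}{\delta\sqrt\gamma},\qquad
p_*=\frac{\epsilon}{12\,C\sqrt{\kappa\ln(2/\delta)}} .
\end{equation}
The rate $p_*$ has the order stated in Theorem~\ref{thm:informal}.

\begin{theorem}[Private evaluation of any model]\label{thm:main}
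For every $n,T,\Sigma$, every model $\M$ and every $0<p\le p_*$, there is a data structure \textsc{DPContext} (Algorithm~\ref{alg:main}) such that
\begin{itemize}
\item the whole $T$-round interaction is $(\epsilon,\delta)$-DP;
\item against every adversary, with probability at least $1-\beta$, all $T$ answers are $(\alpha,p)$-accurate.
\end{itemize}
\end{theorem}

To get a single response, take $\alpha=1/5$ and $p=p_*$, and return the fifth smallest of the ten entries. We call this the \emph{median mechanism} and write $\widehat y_t$ for its output.

\begin{corollary}[Single responses]\label{cor:median}
With probability at least $1-\beta$, the median mechanism satisfies the following in all rounds.
\begin{enumerate}
\item If an interval of $\mathcal Y$ contains $\M(\Sub_p(X^t),q_t)$ with probability at least $3/4$, then it contains $\widehat y_t$.
\item Suppose there are $k$ sets of slots, each of size at least $\ln(4k)/p$, such that $\M$ returns $y^*$ on every subsample of $X^t$ that keeps a slot from each set. Then $\widehat y_t=y^*$.
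\item Suppose $\M$ returns $1/p$ times the number of nonempty slots that satisfy a predicate named by the prompt. If $c_t$ slots of $X^t$ do so, then $|\widehat y_t-c_t|\le2\sqrt{c_t/p}$.
\end{enumerate}
\end{corollary}

We now turn to self-attention~\cite{VSP17}. We use the scaling of~\cite{KLS24}, and one head per layer to keep the notation short.

\begin{definition}[Self-attention network]\label{def:network}
The slots and the prompt occupy fixed disjoint sets of token positions, at most $N$ in total. Empty slots contribute no tokens. A fixed mask says which positions each position can see, and each position sees itself. The initial state $z_u^0\in\R^d$ of token $u$ depends only on its position and on the content of its own slot, or of the prompt if $u$ is a prompt token. For $\ell=0,\dots,L-1$,
\[
A^\ell_{uv}\propto\exp\big(\langle Q_\ell(z^\ell_u),K_\ell(z^\ell_v)\rangle/d\big),\qquad
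o^\ell_u=\sum_vA^\ell_{uv}V_\ell(z^\ell_v),\qquad
z^{\ell+1}_u=\Phi_\ell(z^\ell_u,o^\ell_u),
\]
where $v$ ranges over the tokens visible to $u$ and $\sum_vA^\ell_{uv}=1$. The maps $Q_\ell,K_\ell$ take values in $[-R,R]^d$, and $V_\ell$ takes values in $[-R_w,R_w]^d$. All four maps are $\Lambda$-Lipschitz in $\ell_\infty$, and $R,R_w,\Lambda\ge1$. The prompt names one coordinate of the final state of a prompt token, and this coordinate is the output.
\end{definition}

\begin{theorem}[Private self-attention]\label{thm:attention}
For every such network there is an $(\epsilon,\delta)$-DP mechanism whose error, with probability at least $1-\beta$ and in every round $t$, is at most
\[
2\,(5RR_w\Lambda^2)^L\sqrt{3\,\tau_t\ln(16NLd)/p_*}\,.
\]
The error is measured against the exact network on the full context. Here $\tau_t$ is the largest total weight that any token, in any layer of that exact computation, gives to one slot other than its own.
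\end{theorem}

Tokens may attend arbitrarily sharply within their own document and to the public prompt. The mechanism does not need to know $\tau_t$. For fixed depth the prefactor is polynomial in $R$, and no kernel approximation is involved. A whole output vector takes $d$ rounds, which only changes $\log T$ to $\log(Td)$.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
Let $\alpha\ge2^{-b/6}$ be below a sufficiently small constant, and let $(b/\alpha^2)^2\le T\le2^{b/3}$. Let $\Sigma$ consist of the constant lifetimes over $\{0,1\}^b\cup\{\bot\}$. There are a model and $T$ fixed prompts with the following property. If $n\ge\lceil1/p\rceil$ and a $(1,o(p))$-DP mechanism is $(\alpha,p)$-accurate on all prompts with probability $2/3$ for every context, then
\[
1/p=\widetilde\Omega\big(\sqrt{\log|\Sigma|}\,\log T/\alpha^2\big).
\]
\end{theorem}
This follows by a short reduction from the lower bound of Bun, Ullman and Vadhan~\cite{BUV14}.

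\section{Key Data Structure: DPContext}\label{sec:structure}

\subsection{Technique Overview}

A subsample holds about $pn\log|\Sigma|$ bits. A mechanism that learns its distribution may need that many corrections, each of sensitivity $p$. Composition then forces $p\sqrt{pn}\lesssim1$, which is the rate $n^{-1/3}$. To do better, we must show that each slot pays for only a few corrections. For a counting query, the query itself says which records pay. For a nonlinear model, this depends on private data.

We first suppose that the adversary is drawn from a known prior. In the analysis we introduce a \emph{ghost sample} $S$, a slightly noisy subsample of the context that nobody observes. The mechanism makes one-bit measurements until the posterior predicts the mean of each bounded function of $S$. It chooses every measurement by a variational problem. The optimality condition says that a measurement is sensitive to a slot only to the extent that a positive outcome moves the posterior odds for that slot of $S$.

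These odds form a supermartingale under all information that arrives, including new prompts and new data. Repeated movement would drive them to zero. The noise in $S$ keeps them above $1/\mathrm{poly}(n,|\Sigma|,1/\alpha)$. The total squared sensitivity of every slot is therefore logarithmic. A minimax argument then removes the prior.

\subsection{Probes, Rules and Load}

\begin{definition}[Smoothed subsample]\label{def:mu}
For $X\in\Sigma_t^n$, let $\mu_X$ be the following product distribution on $\Sigma_t^n$. Slot $i$ equals $X_i$ with probability $(1-\gamma)p$ and is empty with probability $(1-\gamma)(1-p)$. With probability $\gamma$, it is the prefix of a uniformly random element of $\Sigma$.
\end{definition}

\begin{definition}[Probe and rule]\label{def:rule}
A \emph{probe} in round $t$ is a function $h:\Sigma_t^n\to[0,1]$. Its outcome is a bit that equals $1$, called a \emph{hit}, with probability
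\[
G_h(X^t)=\tfrac14\exp\big(C(\mu_{X^t}(h)-1)\big).
\]
A \emph{history} $H$ lists the prompts, bits and answers so far. A \emph{rule} $\sigma$ is a deterministic map from histories to a probe or an answer, with a finite bound on the total number of probes.
\end{definition}

The data are accessed only through probes. Algorithm~\ref{alg:main} runs a random rule.

\begin{algorithm}[ht]
\caption{Private evaluation on an evolving context}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf data structure} \textsc{DPContext} \Comment{Theorem~\ref{thm:main}}
\Procedure{Init}{$\M,n,T,\Sigma,p,\epsilon,\delta,\alpha,\beta$}
\State Draw a rule $\sigma$ from the distribution in Lemma~\ref{lem:minimax} \Comment{Uses no private data}
\State $H\gets$ the empty history
\EndProcedure
\Procedure{Query}{$X^t,q_t$}
\State Append $q_t$ to $H$
\While{$\sigma(H)$ is a probe $h$}
\State Draw $B\sim\mathrm{Bernoulli}(G_h(X^t))$ and append it to $H$
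\EndWhile
\State Append the answer $\sigma(H)$ to $H$ and return that answer
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{definition}[Load]\label{def:load}
For a completed run, a slot $i$ and a lifetime $x\in\Sigma$, let
\[
\Load(i,x)=\sum_{\mathrm{hits}}\ \E_{S\sim\mu_{X^t}}\Big[\big(h(S^{i\leftarrow x})-h(S)\big)^2\Big],
\]
where $h$ and $t$ are the probe and the round of the hit. The run is \emph{overloaded} if $\Load(i,x)>\kappa$ for some $i$ and $x$.
\end{definition}

Lemma~\ref{lem:privacy} shows that a rule is private if overload is rare. It remains to find rules that are accurate and rarely overloaded.

\subsection{The Bayes Rule}

Fix a prior $\rho$ on $\A$. The context $X^t$ is a function of the adversary and the history, so it has a posterior law given $H$. Define
\begin{equation}\label{eq:J}
\nu_H=\E[\mu_{X^t}\mid H],\qquad
J_H(h)=\ln\E\big[e^{C\mu_{X^t}(h)}\mid H\big]-C\ln\nu_H(e^h).
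\end{equation}
The function $J_H$ is continuous on the compact set of probes, so it has a maximizer.

\begin{algorithm}[ht]
\caption{The Bayes rule $\sigma_\rho$, at a history $H$ in round $t$}\label{alg:bayes}
\begin{algorithmic}[1]
\State $N_0\gets\lceil16e^{2C}\beta^{-1}\ln(2|\A|)\rceil$
\If{$\max_hJ_H(h)>1$ and fewer than $N_0$ probes have been made in total}
\State \Return a probe $h$ that maximizes $J_H$ \Comment{Ties are broken in a fixed way}
\EndIf
\State $P\gets$ the law of $\M(S,q_t)$ for $S\sim\nu_H$
\State \Return the answer with entries $y_j=\min\{y:P(\le y)\ge j/m\}$ for $j\in[m]$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bayes} defines $\sigma_\rho$ by induction on the length of $H$. At histories of probability zero under $\rho$, it returns a fixed answer.

\subsection{Adaptive Adversaries}

On average over $\rho$, the Bayes rule is accurate (Lemma~\ref{lem:accuracy}) and rarely overloaded (Lemma~\ref{lem:load}). Both are statements about a single run, whereas privacy compares two runs. So we can use their failure probabilities as the payoff of a zero-sum game. A minimax strategy of that game works against all adversaries at once (Lemma~\ref{lem:minimax}).

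\section{Discussion}\label{sec:discussion}

\textbf{Can the mechanism be efficient?}
Not for general models. If one-way functions exist, no polynomial-time private algorithm answers $n^{2+o(1)}$ given, efficiently computable counting queries on $n$ records~\cite{Ull13}. By the reduction in Section~\ref{app:lower}, a general polynomial-time mechanism cannot reach $p=T^{-1/2+c}$ for any constant $c>0$. We do not address efficiency for particular architectures.

\textbf{Can the prompts be hidden as well?}
After each update, the mechanism can answer every prompt in $\mathcal Q$ and publish the table. Users then look up answers on their own. This replaces $\log T$ by $\log(T|\mathcal Q|)$, so the cost now includes the length of a prompt.

\textbf{What about pure DP?}
Our load bound has an exponential tail and can fail with small probability. We do not know whether a polylogarithmic rate is possible with $\delta=0$ for arbitrary models on evolving contexts.

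\section{Conclusion}

Any model can answer adaptive prompts about a changing private context as accurately as it would on a polylogarithmically thinned copy of that context. The rate essentially equals the optimal one for counting queries on fixed data. In particular, dynamic updates are no statistical obstacle to private deep self-attention.

\appendix

\paragraph{Roadmap.}
Section~\ref{app:prelim} collects basic facts. Section~\ref{app:privacy} derives privacy from small load. Sections~\ref{app:accuracy} and~\ref{app:load} bound the error and the load of the Bayes rule. Section~\ref{app:main} proves the main result. Section~\ref{app:attention} treats self-attention, and Section~\ref{app:lower} proves the lower bound.

\section{More Preliminary}\label{app:prelim}

\begin{fact}[Standard inequalities]\label{fact:standard}
\leavevmode
\begin{itemize}
\item (Hoeffding) If $Z\in[0,1]$, then $\ln\E[e^{\eta Z}]\le\eta\E[Z]+\eta^2/8$.
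\item (Pinsker) $\mathrm{KL}(\mathrm{Bernoulli}(a)\,\|\,\mathrm{Bernoulli}(a'))\ge2(a-a')^2$.
\item (Bernstein) Let $Z$ be a sum of independent centered variables, each at most $c$ in absolute value, with $\Var[Z]\le c$. Then $\Pr[|Z|>\eta]\le2e^{-\eta^2/(3c)}$ for $\eta\in[0,1]$.
\end{itemize}
\end{fact}

\begin{lemma}[Smoothed subsample]\label{lem:mu}
Let $X,s\in\Sigma_t^n$, $i\in[n]$ and $x,x'\in\Sigma$.
\begin{enumerate}
\item The total variation distance between $\mu_X$ and the law of $\Sub_p(X)$ is at most $\alpha/4$.
\item Every mixture $\nu$ of the distributions $\mu_X$ has full support and satisfies $\nu(s^{i\leftarrow x})\ge\gamma|\Sigma|^{-1}\nu(s)$.
\item If $X=X^{i\leftarrow x}$ and $X'=X^{i\leftarrow x'}$, then for every $h$,
\[
\mu_{X'}(h)-\mu_X(h)=(1-\gamma)\,p\E_{S\sim\mu_X}\big[h(S^{i\leftarrow x'})-h(S^{i\leftarrow x})\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
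Some slot takes the uniformly random branch with probability at most $n\gamma=\alpha/4$, which gives Part 1. In each slot, every prefix has probability between $\gamma/|\Sigma|$ and $1$. This gives Part 2 for $\mu_X$, and averaging gives it for mixtures. For Part 3, couple the two samples with the same coins. They differ only if slot $i$ is kept. That event has probability $(1-\gamma)p$ and is independent of the other slots.
\end{proof}

\section{Privacy from Small Load}\label{app:privacy}

We first bound the effect of one probe. The point is that a penalty is needed only on a hit.

\begin{lemma}[One probe]\label{lem:one}
If $0<G\le1/4$, $\lambda\ge1$ and $|\lambda Y|\le1/4$, then
\[
Ge^{-\lambda Y-5\lambda^2Y^2}+(1-G)\Big(\frac{1-G}{1-Ge^Y}\Big)^\lambda\le1 .
\]
\end{lemma}
\begin{proof}
Let $v=\lambda Y$ and $u=G(e^Y-1)/(1-G)$. Since $|Y|\le1/4$, we have $|e^Y-1|\le\frac65|Y|$ and $e^Y-1\le Y+Y^2$. Hence $\lambda|u|\le\frac85G|v|\le0.1$. By Taylor's theorem,
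\[
(1-u)^{-\lambda}\le1+\lambda u+\frac{\lambda(\lambda+1)}{2}u^2(1-|u|)^{-\lambda-2}\le1+\lambda u+1.4\lambda^2u^2,
\]
where the second step uses $(1-|u|)^{\lambda+2}\ge(1-\lambda|u|)^3\ge0.9^3$. The second term in the lemma is therefore
\[
(1-G)(1-u)^{-\lambda}\le1-G+G\lambda(e^Y-1)+1.4\lambda^2u^2\le1-G+G(v+2v^2),
\]
where the last step uses $\lambda Y^2\le v^2$ and $1.4\cdot\frac{64}{25}G\le1$.

Let $z=v+2v^2$, so that $|z|\le\frac32|v|<\frac12$. Then $\ln(1-z)\ge-z-z^2\ge-v-5v^2$. The first term in the lemma is thus at most $G(1-z)$. The two bounds add up to $1$.
\end{proof}

\begin{lemma}[Privacy of a rule]\label{lem:privacy}
Let $p\le p_*$. For every rule, all neighbors $\omega,\omega'$ and every set $E$ of complete histories,
\[
\Pr\nolimits_\omega[E]\le e^\epsilon\Pr\nolimits_{\omega'}[E]+\delta/2+\Pr\nolimits_\omega[\mathrm{overloaded}].
\]
\end{lemma}
\begin{proof}
Put $\Delta=\ln(2/\delta)$, $\theta=Cp$ and $\lambda=3\Delta/(2\epsilon)$. Then $\lambda\ge1$. By Eq.~\eqref{eq:param}, we have $\Delta\le\kappa$ and $\theta\le\epsilon/(12\sqrt{\kappa\Delta})$, so $\lambda\theta\le1/8$.

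Along any history the two adversaries give the same prompts, and the rule makes the same choices. Let $X^t$ and $X'^t$ be their contexts. For each probe $h$, set
\[
G=G_h(X^t),\qquad Y=C\big(\mu_{X'^t}(h)-\mu_{X^t}(h)\big).
\]
The hit probability under $\omega'$ is $Ge^Y$, and $|Y|\le\theta$ by Part 3 of Lemma~\ref{lem:mu}. The privacy loss $\mathcal L=\ln(\Pr_\omega[H]/\Pr_{\omega'}[H])$ gains $-Y$ on a hit and $\ln\frac{1-G}{1-Ge^Y}$ on a miss.

Let $W=\sum_{\mathrm{hits}}Y^2$. By Lemma~\ref{lem:one}, $\exp(\lambda\mathcal L-5\lambda^2W)$ is a supermartingale under $\omega$ that starts at $1$. By Markov's inequality, at the end of the run,
\begin{equation}\label{eq:loss}
\Pr\nolimits_\omega\big[\mathcal L>5\lambda W+\Delta/\lambda\big]\le\delta/2 .
\end{equation}

For a complete history, the final contexts agree outside one slot $i$. Let $x$ and $x'$ be their lifetimes in that slot. Apply Part 3 of Lemma~\ref{lem:mu}, add and subtract $h(S)$, and use Jensen's inequality. For each probe this gives
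\[
Y^2\le2\theta^2\E_{S\sim\mu_{X^t}}\Big[\big(h(S^{i\leftarrow x'})-h(S)\big)^2+\big(h(S^{i\leftarrow x})-h(S)\big)^2\Big].
\]
So $W\le2\theta^2(\Load(i,x)+\Load(i,x'))$. If the run is not overloaded, then $W\le4\theta^2\kappa\le\epsilon^2/(36\Delta)$, and
\[
5\lambda W+\Delta/\lambda\le\tfrac{5}{24}\epsilon+\tfrac23\epsilon<\epsilon .
\]
With Eq.~\eqref{eq:loss}, we get $\Pr_\omega[\mathcal L>\epsilon]\le\delta/2+\Pr_\omega[\mathrm{overloaded}]$. The histories in $E$ with $\mathcal L\le\epsilon$ have total probability at most $e^\epsilon\Pr_{\omega'}[E]$.
\end{proof}

\section{Accuracy of the Bayes Rule}\label{app:accuracy}

In this section and the next, $\omega\sim\rho$ and the rule is $\sigma_\rho$.

\begin{lemma}[The cap is rarely reached]\label{lem:cap}
The rule makes $N_0$ probes with probability at most $\beta/4$.
\end{lemma}
\begin{proof}
Condition on a history at which the rule probes with $h$. Let $G=G_h(X^t)$ and $g_0=e^{-C}/4$, so that $G\ge g_0$. We have
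\[
1<J_H(h)\le\ln\E[G]-\E[\ln G]\le\frac{\Var[G]}{2g_0^2},
\]
where the second step uses $\ln\nu_H(e^h)\ge\nu_H(h)$, and the third is Taylor's theorem for $\ln$ around $\E[G]$.

The mutual information between $\omega$ and the outcome is $\E[\mathrm{KL}(\mathrm{Bernoulli}(G)\,\|\,\mathrm{Bernoulli}(\E G))]$. By Pinsker's inequality it is at least $2\Var[G]\ge e^{-2C}/4$. So each probe lowers the posterior entropy of $\omega$ by this much in expectation. Other steps do not raise it in expectation. The entropy starts at most at $\ln|\A|$, so the expected number of probes is at most $4e^{2C}\ln|\A|$. Markov's inequality finishes the proof.
\end{proof}

\begin{lemma}[Concentration of the posterior]\label{lem:conc}
If $\max_hJ_H(h)\le1$, then every $f:\Sigma_t^n\to[0,1]$ satisfies
\[
\Pr\big[\mu_{X^t}(f)>\nu_H(f)+\alpha/4\mid H\big]\le\frac{\beta}{8mT}.
\]
\end{lemma}
\begin{proof}
Take $h=\alpha f$. The hypothesis and Hoeffding's inequality give
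\[
\E\big[e^{C\alpha\mu_{X^t}(f)}\mid H\big]\le e\cdot\nu_H(e^{\alpha f})^C\le\exp\big(1+C\alpha\nu_H(f)+C\alpha^2/8\big).
\]
By Markov's inequality, the probability is at most $\exp(1-C\alpha^2/8)=\beta/(8mT)$.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
With probability at least $1-\beta/2$, all answers of $\sigma_\rho$ are $(\alpha,p)$-accurate.
\end{lemma}
\begin{proof}
Consider a history $H$ at which the rule answers and $\max_hJ_H(h)\le1$. The entries $y_1\le\dots\le y_m$ are determined by $H$, and $P(<y_j)\le j/m\le P(\le y_j)$. Let $P'$ be the law of $\M(S,q_t)$ for $S\sim\mu_{X^t}$.

Apply Lemma~\ref{lem:conc} to the $2m$ functions $s\mapsto\Pr[\M(s,q_t)<y_j]$ and $s\mapsto\Pr[\M(s,q_t)>y_j]$. Except with conditional probability $\beta/(4T)$, all $j$ satisfy
\[
P'(<y_j)\le j/m+\alpha/4,\qquad P'(\le y_j)\ge j/m-\alpha/4 .
\]
Now fix $y$, and let $j$ be the number of entries that are at most $y$. We have
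\[
j/m-\alpha/4\le P'(\le y)\le(j+1)/m+\alpha/4 .
\]
The lower bound uses $y_j\le y$ and is trivial for $j=0$. The upper bound uses $y<y_{j+1}$ and is trivial for $j=m$. Since $1/m\le\alpha/2$, Part 1 of Lemma~\ref{lem:mu} shows that the answer is $(\alpha,p)$-accurate.

Over $T$ rounds these failures have total probability at most $\beta/4$. The rule answers at a history with $\max_hJ_H(h)>1$ only after reaching its cap. By Lemma~\ref{lem:cap}, this adds at most $\beta/4$.
\end{proof}

\section{Load of the Bayes Rule}\label{app:load}

\subsection{The Ghost Sample}

For each slot, draw once the branch of Definition~\ref{def:mu}: kept, emptied, or replaced by a uniformly random lifetime. These coins are independent of $\omega$ and of the run. Applying them to $X^t$ gives the \emph{ghost sample} $S^t\in\Sigma_t^n$. It has three properties.
\begin{itemize}
\item $S^{t+1}$ extends $S^t$.
\item Given $\omega$ and the complete history, $S^t$ has law $\mu_{X^t}$.
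\item Given that the run passes through a history $H$ of round $t$, $S^t$ has law $\nu_H$.
\end{itemize}
The empty history belongs to round $0$, where $\Sigma_0^n$ has one element.

The next lemma is the reason for maximizing $J_H$. It says that the probe varies no more than the evidence that a hit provides about the ghost sample.

\begin{lemma}[Optimality condition]\label{lem:kkt}
Suppose the rule probes with $h$ at $H$. Let $r(s)=\Pr[\mathrm{hit}\mid H,S^t=s]$. Then for all $s,s'\in\Sigma_t^n$,
\[
|h(s')-h(s)|\le|\ln r(s')-\ln r(s)| .
\]
\end{lemma}
\begin{proof}
The hit probability is proportional to $e^{C\mu_{X^t}(h)}$. So the law of $S^t$ after a hit is
\[
\nu^+(s)=\frac{\E[e^{C\mu_{X^t}(h)}\mu_{X^t}(s)\mid H]}{\E[e^{C\mu_{X^t}(h)}\mid H]} .
\]
Let $Z=\nu_H(e^h)$. Differentiating Eq.~\eqref{eq:J} gives
\[
\frac{\partial J_H}{\partial h(s)}=C\Big(\nu^+(s)-\frac{\nu_H(s)e^{h(s)}}{Z}\Big).
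\]
This derivative has the sign of $g(s)-h(s)$, where $g(s)=\ln(Z\nu^+(s)/\nu_H(s))$. At a maximizer it is nonpositive if $h(s)<1$ and nonnegative if $h(s)>0$. Hence
\[
h(s)=\min\{1,\max\{0,g(s)\}\}.
\]
By Bayes' formula, $r(s)=\Pr[\mathrm{hit}\mid H]\,\nu^+(s)/\nu_H(s)$. So $g$ and $\ln r$ differ by a constant. Clipping to $[0,1]$ does not increase differences, which proves the lemma.
\end{proof}

\subsection{The Odds Supermartingale}

\begin{lemma}[Load]\label{lem:load}
For every $i\in[n]$ and $x\in\Sigma$,
\[
\E\big[\exp(\Load(i,x)/9)\big]\le|\Sigma|/\sqrt\gamma .
\]
Consequently, a run of $\sigma_\rho$ is overloaded with probability at most $\delta/8$.
\end{lemma}
\begin{proof}
For a prefix $u$, let $\pi(u)$ be the fraction of lifetimes in $\Sigma$ that begin with $u$. Then $\pi(u)\ge1/|\Sigma|$, and $\pi(u)$ is the sum of $\pi$ over the one-step extensions of $u$. For a history $H$ of round $t$ and $s\in\Sigma_t^n$, define the weighted odds
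\[
O(H,s)=\pi(s_i)\,\frac{\nu_H(s^{i\leftarrow x})}{\nu_H(s)} .
\]
They equal $1$ at the empty history. By Part 2 of Lemma~\ref{lem:mu}, they are always at least $\gamma/|\Sigma|^2$. Define
\[
U=\sum_{\text{hits so far}}\big(h((S^t)^{i\leftarrow x})-h(S^t)\big)^2,\qquad M=\sqrt{O(H,S^t)}\;e^{U/9},
\]
where each term of $U$ uses the probe and the round of its own hit. We show that $M$ is a supermartingale with respect to the current history and the current ghost sample. There are three kinds of steps.

\medskip\noindent{\bf Part 1: An answer.}
The answer is a function of $H$. Appending it changes neither $\nu_H$ nor $M$.

\medskip\noindent{\bf Part 2: A new round.}
Here $H$ gains a prompt $q$, and the ghost sample $s$ grows to some $\bar s$. Let $\mathsf P(H,s)$ be the probability that the run passes through $H$ and the ghost sample of that round is $s$. Then $O(H,s)=\pi(s_i)\mathsf P(H,s^{i\leftarrow x})/\mathsf P(H,s)$. Summing over prompts of positive probability and over extensions $\bar s$ of $s$, we get
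\begin{align*}
\E[O(Hq,\bar s)\mid H,s]
&=\frac1{\mathsf P(H,s)}\sum_{q,\bar s}\pi(\bar s_i)\,\mathsf P(Hq,\bar s^{\,i\leftarrow x})\\
&=\frac{\pi(s_i)}{\mathsf P(H,s)}\sum_{q,\bar s_{-i}}\mathsf P(Hq,\bar s^{\,i\leftarrow x})\\
&\le\frac{\pi(s_i)\,\mathsf P(H,s^{i\leftarrow x})}{\mathsf P(H,s)}=O(H,s).
\end{align*}
In the first step, $\mathsf P(Hq,\bar s)$ cancels. The second step sums over $\bar s_i$, on which $\bar s^{\,i\leftarrow x}$ does not depend. The third step holds because the remaining terms are probabilities of disjoint subevents of $(H,s^{i\leftarrow x})$. Since $U$ is unchanged, Jensen's inequality shows that $M$ does not grow in expectation.

\medskip\noindent{\bf Part 3: A probe.}
Let $r=r(s)$, $r'=r(s^{i\leftarrow x})$ and $w=h(s^{i\leftarrow x})-h(s)$. By Bayes' formula, a hit multiplies $O$ by $r'/r$, and a miss multiplies it by $(1-r')/(1-r)$. The expected factor by which $M$ changes is therefore
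\begin{equation}\label{eq:factor}
\sqrt{rr'}\,e^{w^2/9}+\sqrt{(1-r)(1-r')} .
\end{equation}
We have
\[
e^{w^2/9}\le\frac1{1-w^2/9}\le1+\frac{w^2}{8}\le\cosh\frac w2\le\cosh\Big(\frac12\ln\frac{r'}{r}\Big)=\frac{r+r'}{2\sqrt{rr'}},
\]
where the second step uses $|w|\le1$ and the fourth uses Lemma~\ref{lem:kkt}. So the first term of Eq.~\eqref{eq:factor} is at most $(r+r')/2$. By the AM--GM inequality, the second is at most $1-(r+r')/2$. Their sum is at most $1$.

\medskip\noindent{\bf Part 4: Conclusion.}
The run has bounded length, so $\E[M]\le1$ at its end. The lower bound on $O$ gives $\E[e^{U/9}]\le|\Sigma|/\sqrt\gamma$. Given $\omega$ and the complete history, the mean of $U$ is $\Load(i,x)$. Conditional Jensen gives the first claim. By Markov's inequality and a union bound over $i$ and $x$,
\[
\Pr[\mathrm{overloaded}]\le n|\Sigma|\cdot\frac{|\Sigma|}{\sqrt\gamma}\,e^{-\kappa/9}=\frac\delta8 .\qedhere
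\]
\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{lemma}[Removing the prior]\label{lem:minimax}
There is a finitely supported distribution over rules such that, against every adversary, some answer is inaccurate with probability at most $\beta$, and the run is overloaded with probability at most $\delta/2$.
\end{lemma}
\begin{proof}
For a rule $\sigma$, define $c_\sigma\in\R^{\A}$ by
\[
c_\sigma(\omega)=\frac1\beta\Pr\nolimits_{\sigma,\omega}[\text{some answer is inaccurate}]+\frac2\delta\Pr\nolimits_{\sigma,\omega}[\mathrm{overloaded}].
\]
It suffices to show that the convex hull of these vectors meets $\mathcal U=(-\infty,1)^{\A}$.

Suppose it does not. Both sets are convex and $\A$ is finite. So some nonzero $\rho\in\R^\A$ satisfies $\langle\rho,c_\sigma\rangle\ge\sup_{u\in\mathcal U}\langle\rho,u\rangle$ for all $\sigma$. The supremum is finite, which forces $\rho\ge0$. Scale $\rho$ to be a probability distribution. Then $\langle\rho,c_\sigma\rangle\ge1$ for every rule. But Lemmas~\ref{lem:accuracy} and~\ref{lem:load} give $\langle\rho,c_{\sigma_\rho}\rangle\le\frac12+\frac14$, a contradiction.
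\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} draws its rule from the distribution in Lemma~\ref{lem:minimax}, independently of the adversary. That lemma gives accuracy. For privacy, average the inequality of Lemma~\ref{lem:privacy} over the rule. The overload term averages to at most $\delta/2$, so $\Pr_\omega[E]\le e^\epsilon\Pr_{\omega'}[E]+\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:median}]
Assume all answers are $(1/5,p)$-accurate. In Part 1, the fraction of entries below the interval is at most $1/4+1/5$, and the same holds above it. So at most four of the ten entries lie on each side, and the fifth smallest lies inside.

In Part 2, the subsample misses one of the sets with probability at most $ke^{-\ln(4k)}=1/4$. Apply Part 1 to $\{y^*\}$.

In Part 3, the response has mean $c_t$ and variance at most $c_t/p$. Apply Chebyshev's inequality and Part 1.
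\end{proof}

\section{Self-Attention}\label{app:attention}

Let $p=p_*$. The \emph{reweighted network} is the network of Definition~\ref{def:network} with one change. Before normalization, the weight from $u$ to $v$ is multiplied by $1/p$ whenever $v$ belongs to a slot that does not contain $u$. This network has finitely many inputs, so it is a model with a finite set of real responses.

\begin{lemma}[Subsampling a network]\label{lem:network}
Fix a context and a prompt, and let $\tau$ be as in Theorem~\ref{thm:attention}. Let $\eta=\sqrt{3\tau\ln(16NLd)/p}$ and $\Lambda_*=5RR_w\Lambda^2$. With probability at least $3/4$, the reweighted network on $\Sub_p(X)$ is within $2\Lambda_*^L\eta$ of the exact network on $X$.
\end{lemma}
\begin{proof}
{\bf Part 1: Sampling error with exact states.}
Let $\xi_i=1/p$ if slot $i$ is kept and $\xi_i=0$ otherwise. Let $\widehat o^\ell_u$ be the reweighted attention output of token $u$, computed from the exact states $z^\ell$. We define it for every $u$ by treating the slot of $u$ as kept. Since $\sum_vA^\ell_{uv}(V_\ell(z^\ell_v)-o^\ell_u)=0$, we have
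\[
\widehat o^\ell_u-o^\ell_u=\frac{\sum_i(\xi_i-1)\sum_{v\in i}A^\ell_{uv}\big(V_\ell(z^\ell_v)-o^\ell_u\big)}{1+\sum_i(\xi_i-1)\sum_{v\in i}A^\ell_{uv}},
\]
where $i$ ranges over the slots that do not contain $u$.

Consider the sum in the denominator, and each coordinate of the numerator divided by $2R_w$. Each is a sum of independent centered terms of size at most $\tau/p$. Its variance is at most $\sum_i(\sum_{v\in i}A^\ell_{uv})^2/p\le\tau/p$. There are at most $2NLd$ such sums in total.

If $\eta\le1/2$, Bernstein's inequality shows that with probability at least $3/4$ all of them are at most $\eta$ in absolute value. In that event,
\begin{equation}\label{eq:sampling}
\|\widehat o^\ell_u-o^\ell_u\|_\infty\le4R_w\eta\qquad\text{for all $\ell$ and $u$.}
\end{equation}
If $\eta>1/2$, Eq.~\eqref{eq:sampling} always holds, because both vectors lie in $[-R_w,R_w]^d$.

\medskip\noindent{\bf Part 2: Propagation.}
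Assume Eq.~\eqref{eq:sampling}. Let $e_\ell$ be the largest $\ell_\infty$ error in the state of a kept token or prompt token at layer $\ell$. Then $e_0=0$.

Replacing the exact states by the perturbed ones changes each logit by at most $2R\Lambda e_\ell$ and each value by at most $\Lambda e_\ell$. If logits move in a direction $(c_v)$, the normalized weight $A_v$ has derivative $A_v(c_v-\sum_{v'}A_{v'}c_{v'})$. So the weights change by at most $4R\Lambda e_\ell$ in $\ell_1$. The attention output is thus within $5RR_w\Lambda e_\ell$ of $\widehat o^\ell_u$. Hence
\[
e_{\ell+1}\le\Lambda\big(5RR_w\Lambda e_\ell+4R_w\eta\big)\le\Lambda_*(e_\ell+\eta).
\]
Since $\Lambda_*\ge5$, we get $e_L\le\eta\sum_{\ell=1}^L\Lambda_*^\ell\le2\Lambda_*^L\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attention}]
Run the median mechanism on the reweighted network. Privacy follows from Theorem~\ref{thm:main}. The error bound follows from Lemma~\ref{lem:network} and Part 1 of Corollary~\ref{cor:median}.
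\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{fact}[Bun, Ullman and Vadhan \cite{BUV14}]\label{fact:buv}
For $\alpha,b,T$ as in Theorem~\ref{thm:lower}, there are predicates $g_1,\dots,g_T$ on $\{0,1\}^b$ with the following property. Suppose a $(1,o(1/n_0))$-DP algorithm on $n_0$ records estimates all $T$ empirical means to within $2\alpha$, with probability at least $2/3$ on every dataset. Then $n_0=\widetilde\Omega(\sqrt b\log T/\alpha^2)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
On prompt $j$, the model picks a uniformly random nonempty slot and returns $g_j$ of its content. It returns $0$ if all slots are empty.

Place $n_0=\lceil1/p\rceil$ records in the first $n_0$ slots and leave the rest empty. Let $\bar g_j$ be the empirical mean of $g_j$. By symmetry,
\[
\Pr[\M(\Sub_p(X),j)=1]=\big(1-(1-p)^{n_0}\big)\,\bar g_j .
\]
The first factor is public and at least $1-1/e$. An $(\alpha,p)$-accurate answer therefore determines $\bar g_j$ to within $2\alpha$. Fact~\ref{fact:buv} and $n_0\le2/p$ give the claim.
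\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AAS26} M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

\bibitem{AG76} R. Ahlswede, P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 1976.

\bibitem{BLM24} A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, J. Tarnawski. Efficiently computing similarities to private datasets. ICLR, 2024.

\bibitem{BTT18} R. Bassily, O. Thakkar, A. Thakurta. Model-agnostic private learning. NeurIPS, 2018.

\bibitem{BUV14} M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014. arXiv:1311.3158.

\bibitem{CSS11} T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. \emph{ACM TISSEC}, 2011.

\bibitem{CE22} Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS, 2022.

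\bibitem{CL23} E. Cohen, X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS, 2023.

\bibitem{DMNS06} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

\bibitem{DNPR10} C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.

\bibitem{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{GAFA}, 2013.

\bibitem{FS17} V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT, 2017. arXiv:1706.05069.

\bibitem{FZ21} V. Feldman, T. Zrnic. Individual privacy accounting via a R\'enyi filter. NeurIPS, 2021.

\bibitem{Fit26} J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

\bibitem{PREM25} B. Ghazi, C. Guzm\'an, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809, 2025.

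\bibitem{HR10} M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

\bibitem{JRSS23} P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. ICML, 2023.

\bibitem{KMS21} H. Kaplan, Y. Mansour, U. Stemmer. The sparse vector technique, revisited. COLT, 2021.

\bibitem{KLS24} Y. Ke, Y. Liang, Z. Shi, Z. Song, J. Zhang. Provable differentially private computation of the cross-attention mechanism. arXiv:2407.14717, 2024.

\bibitem{LWY26} B. Li, W. Wang, P. Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.

\bibitem{LRSS25} E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. STOC, 2025.

\bibitem{LT25} X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. STOC, 2025.

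\bibitem{NRS07} K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.

\bibitem{TFWA26} T. Tang, J. Flemings, Y. Wang, M. Annavaram. Differentially private retrieval-augmented generation. arXiv:2602.14374, 2026.

\bibitem{TPB99} N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

\bibitem{Ull13} J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC, 2013.

\bibitem{VSP17} A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

\bibitem{Zha26} Z. Zhang. From one query to many: a critical survey of privacy accounting in RAG. arXiv:2610.21245, 2026.

\bibitem{Zou26} Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

\end{thebibliography}
\end{document}
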